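# How Much Power Does Context Save? A Tight Power–Latency–Context Law for Hard-Latency XR Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware power schedulers for extended reality (XR) downlinks read a window of recent transitions in order to adapt to unknown traffic. This paper determines how much power such a window can save and how long it must be. The setting is a multiuser fading downlink with integer packet lengths, a hard latency of $D$ slots, a vanishing dropout rate, and slowly switching traffic. For policies that see the backlog, the last $M\ge D$ arrivals and the last $N\le M$ transitions, the least power in excess of the fluid optimum is

$$\Theta\left(\frac1{D^2}+\frac1D\min\left\{\sqrt{\frac{\log(e+D^2/M)}{M}},\ \frac{\log(e+D/N)}{N}\right\}\right).$$

Thus the best policy without context pays $\Theta(D^{-3/2}\sqrt{\log D})$, while a scheduler that is told the traffic statistics pays $\Theta(D^{-2})$. A context of order $D$ transitions is necessary and sufficient to reach the second order. An encoder that outputs the exact likelihood of the traffic parameter needs order $D^2$ transitions, because it discards what the scheduler's own past actions remember. The converse covers all randomized policies, and two explicit schedulers match it without dropping any packet.

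## I. Introduction

XR packets are useless once their deadline has passed, and delivering them on time is costly in transmit power. A scheduler can save power by waiting for good channels, but the right amount of patience depends on a traffic load that it does not know. Wang and Liu [1] model this task as a constrained Markov decision process with a hidden, changing traffic parameter. Their state contains the channel and the original and remaining lengths of the packets of the last $D$ slots. Following context-based meta-learning [2], they add an encoder of the last $N$ transitions, and their simulations show that it saves power. Their analysis assumes that the encoder recovers the parameter exactly. It therefore leaves open what context is worth, given that the state already contains $D$ samples of the traffic.

Earlier power–delay results do not settle this. Drift-plus-penalty scheduling uses only the backlog and has excess power $O(1/D)$ at mean delay $D$ [3]. For hard deadlines, Khojastepour and Sabharwal [4] obtained a moving-average scheduler that needs no arrival statistics. Berry and Gallager [5] proved that the excess is $\Omega(D^{-2})$ even when the statistics are known. Neely [6] came within logarithmic factors of this bound without knowing them, using auxiliary variables carried from slot to slot. Qu and Varma [7] obtained the exact order for a queue with known parameters, using a control that steepens near the ends of the buffer. The converses in these works do not depend on what the scheduler remembers.

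Limited memory has mainly been studied in estimation and in partially observed control. An $S$-state machine estimates the bias of a coin with optimal squared error $\Theta(1/S)$ [8], [9]. Finite windows are nearly optimal under filter stability [10], and a sum of transition embeddings over the whole history suffices when the context is fixed [11]. Our problem differs because the memory is the controlled queue itself. It is perturbed in every slot, and steering it costs power.

The main contributions are as follows.

- **A converse that depends on the context length.** We lower bound the excess power of every randomized window policy. The bound exceeds the Berry–Gallager order by a factor of up to $\sqrt{D\log D}$ for the state of [1]. To our knowledge, it is the first power–latency converse of this kind.
- **Two matching schedulers.** One stores the fine digits of the traffic rate in the backlog. It borrows the idea of modulo coding with side information [12]; modular measurements also appear in streaming estimation [13]. The other stores a rate estimate in its own recent actions, a form of external memory [14].
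- **A tight law for all window lengths.** The bounds agree up to constant factors, including their logarithms. They show that a window containing past actions can be quadratically shorter than a window of arrivals.

## II. System Model and Problem Formulation

### A. System Model

*1) Data queues.* A base station serves $K$ users. The hidden traffic parameter $z_t$ lies in a box $\mathcal Z\subset[2\vartheta,B-2\vartheta]^K$ with nonempty interior, where $\vartheta>0$ and $B$ is a positive integer. It starts uniform on $\mathcal Z$ and is redrawn uniformly with probability $1/E$ after each slot. We allow $E=\infty$.

At the end of slot $t$, user $k$ receives a packet of $b_{k,t}\in\{0,\dots,B\}$ units. Given the parameter process, the lengths are independent, and the law of $b_{k,t}$ is determined by $z_t$ and has mean $z_{k,t}$. Service is first-come-first-served. Whatever remains of the packet after slot $t+D$ is dropped.

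Let $q_t$ be the backlog vector, with $q_0=0$. Let $a_t\in\mathcal A=\{0,\dots,B\}^K$, with $a_t\le q_t$, be the numbers of units sent. Let $d_t\in\mathcal A$ count the units sent or dropped. Then

$$q_{t+1}=q_t-d_t+b_t,\qquad q_t\in\{0,\dots,BD\}^K.$$

*2) Downlink transmission.* The channel states $H_t$ are i.i.d. with a known law and are independent of the traffic. Sending $a$ over channel $H$ takes power $p(a,H)\ge0$. The main example is zero-forcing precoding:

$$p(a,H)=\sum_{k\in S}\psi(a_k)\big[(H_SH_S^\dagger)^{-1}\big]_{kk},\qquad S=\{k:a_k>0\}.\tag{1}$$

Here $H_S$ contains the rows of the served users, and $\psi(i)=\sigma_0^2(2^{\eta i}-1)$ for constants $\sigma_0,\eta>0$.

For a target mean rate $r\in(0,B)^K$, define

$$a^*(r,H)=\arg\min_{a\in\mathcal A}\{p(a,H)-\lambda(r)\cdot a\},\qquad P(r)=\mathbb E\,p(a^*(r,H),H).$$

The price $\lambda(r)$ is chosen so that $\mathbb E\,a^*(r,H)=r$ (see Assumption 1). Then $P(r)$ is the least power that sustains rate $r$. The *fluid optimum* is $\bar P=\mathbb E\,P(z_0)$.

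### B. Problem Formulation

Write $\langle Y\rangle=\limsup_{T}T^{-1}\sum_{t<T}\mathbb E\,Y_t$.

- **Policies.** For $M\ge N\ge 0$, an $(M,N)$-policy is a fixed, possibly randomized, map from $(X_t,H_t)$ to $a_t$, where
$$X_t=\big(q_t,\ (b_s)_{t-M\le s<t},\ (q_s,H_s,a_s)_{t-N\le s<t}\big).$$
- **Constraint.** The long-run dropout rate of each user is at most $\varrho$.
- **Objective.** The excess power of a policy $\pi$ is $\Delta^\pi=\langle p(a,H)\rangle-\bar P$. Its infimum over feasible $(M,N)$-policies is $\Delta(M,N)$. Its infimum over feasible causal policies that see $z_t$ and the entire past is $\Delta_{\rm genie}$.

Under first-come-first-served service, the queue state of [1] is equivalent to $q_t$ together with the last $D$ arrivals. A policy without context is therefore a $(D,0)$-policy. A deployed policy with any encoder of the last $N$ completed transitions is a $(D+N,N)$-policy.

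*Remark 1.* Unlike [1], we record backlogs and actions in whole data units. This matters for a question about memory, since an exact real-valued power could carry unlimited information in its low-order digits. Even with integers, a policy can use the backlog and its own actions as storage, and a converse must account for every such use.

## III. The Scheduling Algorithms

### A. Outline

The following heuristic guides the design. At excess power $v$, the mean service rate must stay within about $\sqrt v$ of $z$. With so little restoring force, the backlog wanders over about $1/\sqrt v$ levels. If the window cannot reliably separate rates closer than $\delta$, the backlog must separate about $\delta/\sqrt v$ of them. This takes $\delta/v$ levels, and only $O(D)$ exist. The target is therefore $v\approx\delta/D$.

Each algorithm consists of a common transmission module and a memory module that supplies a nominal rate $y_t\in[-B,2B]^K$. Scalar functions act on vectors coordinatewise. The constants $\beta,A,A_1,R_0,A',\Gamma$ are fixed in the appendices.

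### B. The Transmission Module

Let $Q=\lfloor\vartheta D/20\rfloor$ and $\beta\ge4B$. In the spirit of [7], define a barrier on $[0,Q]$ by

$$h(q)=2B\,\mathrm{sgn}(q-Q/2)\left[\frac{\beta}{\beta+\min\{q,Q-q\}}-\frac{\beta}{\beta+Q/4}\right]_+ .$$

It is nondecreasing and vanishes on $[Q/4,3Q/4]$. Let $\sigma$ be the increasing bijection from $[-4B,4B]$ to $[\vartheta/2,B-\vartheta/2]$ that is the identity on $[\vartheta,B-\vartheta]$ and affine on each of the two remaining intervals. The module proceeds in three steps.

1. Compute $a=a^*(\sigma(y_t+h(q_t)),H_t)$.
2. Set $a_k=0$ if $q_{k,t}<B$, and $a_k=B$ if $q_{k,t}>Q-B$. Such a queue is at an *edge*, and any other queue is *interior*.
3. If an unfinished packet of user $k$ is in its last slot, set $a_k=\min\{B,q_{k,t}\}$. Such a slot is a *deadline slot*.

No packet is ever dropped. The backlog after service lies in $[0,Q-B]^K$, so $q_t\in[0,Q]^K$.

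### C. The Backlog Memory Module

This module uses $D\le M\le D^2$ arrivals and treats each user separately. Put $R=D^2/M$ and $m=\lfloor M/3\rfloor$, and let $\hat z_t$ be the mean of the last $m$ arrivals. If $R<R_0$, use $y_t=\hat z_t$. Otherwise set

$$\delta=A\sqrt{\frac{\log R}{M}},\qquad\gamma=\frac{8\delta}{Q},\qquad\kappa=\frac{\vartheta D}{2M},\qquad j=\lceil A_1\log R\rceil .$$

Call slot $s$ a *marker* if $|\hat z_s-\hat z_{s-m}|\ge\sqrt{j/m}$.

- **Normal mode.** If $(t-m,t]$ contains no marker, let $y_t$ be the point of $\gamma q_t+\delta\mathbb Z$ nearest to $\hat z_t$.
- **Reset mode.** Otherwise let $s$ be the latest marker, and let $q^*\in[Q/2,5Q/8)$ solve $\gamma q^*\equiv\hat z_s\pmod\delta$. Set $y_t=\hat z_t+\kappa\,\mathrm{sgn}(q_t-q^*)$.

In normal mode the window supplies the coarse digits of the rate and the backlog supplies the fine ones. The markers serve as a slow clock for recentering the backlog.

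### D. The Action Memory Module

This module uses $\sqrt D\le N\le D$ transitions. Set

$$\delta=\frac{A'\log(e+D/N)}{N},\qquad \gamma=\frac{8\delta}{Q},\qquad g(q)=\gamma(q-Q/2)+h(q).$$

The candidate rates, called *labels*, form the grid $\mathcal L=(\delta\mathbb Z\cap[0,B])^K$.

The channel contains a uniform variable $\phi_t$ that is independent of the power function, such as its common phase. From $\phi_t$ we extract the following independent variables: a fair bit $\chi_t(\theta)$ for each label, a fair sign $\xi_t$, and a *tick* of probability $D^{-3}$. At a tick, let $\Pi_t(\theta)$ be the label nearest to $\theta+g(q_t)$. In other slots let $\Pi_t(\theta)=\theta$.

Slot $s$ *refutes* $\theta$ if $\chi_s(\theta)=1$ and $a_s$ differs from the output of Steps 1–2 at nominal rate $\theta+\gamma(q_s-Q/2)$. A *track* is a sequence of labels that follows the maps $\Pi_s$. The *age* of $\theta$ at time $t$ is the largest $i\le\min\{N,t\}$ such that some track ending in $\theta$ at time $t$ is unrefuted in slots $t-i,\dots,t-1$. All ages can be computed from $X_t$.

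Let $\theta_t$ be a label of largest age, with ties broken in a fixed order. Let $G_t$ be the largest age among the other labels. The module outputs

$$y_t=\theta_t+\gamma(q_t-Q/2)+\big(1-\chi_t(\theta_t)\big)\,\xi_t\,w_t\mathbf 1,$$

where $w_t=w(G_t)$ and

$$w(i)=\mathbb 1\{i\ge N/2\}\,\min\Big\{\frac12,\frac{\Gamma}{N+1-i}\Big\}.$$

The last term of $y_t$ refreshes the memory. When the evidence against a rival label is about to leave the window, the scheduler perturbs its rate in slots where its own label is not being tested.

## IV. Theoretical Analyses

### A. Key Assumptions

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on the traffic family and the channel model, including $K$ and $B$, but not on $D,M,N,E$ or the policy.

**Assumption 1** *(Problem structure).*

1. Each probability $\mathbb P(b_k=i\mid z)$, $0\le i\le B$, is positive and Lipschitz on $\mathcal Z$.
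2. Each $p(a,H)$ is integrable, and $H$ determines a uniform variable $\phi$ that is independent of $(p(a,H))_{a\in\mathcal A}$.
3. There is a locally Lipschitz map $\lambda$ on $(0,B)^K$ for which $a^*(r,H)$ is almost surely unique and has mean $r$.
4. There is a box $\mathcal Z_0\subset\mathcal Z$ with nonempty interior on which the following holds. Every action has $\mathbb P(a^*(z,H)=a)\ge c$. For every $x>0$, the two smallest values of $p(a,H)-\lambda(z)\cdot a$ are within $x$ of each other with probability at most $Cx$.

Appendix E verifies items 2–4 for the zero-forcing downlink (1) under Rayleigh fading with more antennas than users.

**Assumption 2** *(Operating regime).* We have $D\ge D_0$, $E\ge D^{C_0}$ and $0\le\varrho\le c_0D^{-2}$. Here $D_0$ and $C_0$ are sufficiently large constants, and $c_0$ is a sufficiently small one.

Both assumptions are in force below.

### B. Converse Analysis

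Define the nonnegative loss

$$\ell_t=p(a_t,H_t)-\lambda(z_t)\cdot a_t-\min_{a\in\mathcal A}\{p(a,H_t)-\lambda(z_t)\cdot a\}.$$

**Lemma 1** *(Excess power as average loss).* Every feasible causal policy satisfies $|\Delta^\pi-\langle\ell\rangle|\le C(\varrho+D/E)$.

*Proof.* Given $z_t$, the minimum has mean $P(z_t)-\lambda(z_t)\cdot z_t$. Hence

$$\mathbb E\,p(a_t,H_t)-\bar P=\mathbb E\,\ell_t+\mathbb E\big[\lambda(z_t)\cdot(a_t-b_t)\big].$$

Now $a_t-b_t=(q_t-q_{t+1})-(d_t-a_t)$. The first part telescopes between redraws and contributes $O(D/E)$ per slot. The second contributes $O(\varrho)$. ∎

**Lemma 2** *(Lower bounds).*

1. $\Delta_{\rm genie}\ge cD^{-2}$.
2. Let $M\ge\max\{1,N\}$ and $\delta\in[1/D,1]$. If $M\delta^2+N\delta\le3\log(e+\delta D)$, then $\Delta(M,N)\ge c\delta/D$.

*Proof.* See Appendix A. ∎

Part 1 is the Berry–Gallager bound for this model. Part 2 is the new converse.

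### C. Achievability Analysis

Let $u_t=y_t-z_t$ be the error of the nominal rate.

**Lemma 3** *(Transmission module).* If $y_t$ is determined by the past, $z_t$ and $\phi_t$, then $\Delta^\pi\le C(\langle|u|^2\rangle+D^{-2})$.

*Proof.* See Appendix B. ∎

**Lemma 4** *(Backlog memory).* The module of Section III-C satisfies

$$\langle|u|^2\rangle\le C\Big(\frac1{D^{2}}+\frac1D\sqrt{\frac{\log(e+D^2/M)}{M}}\Big).$$

*Proof.* See Appendix C. ∎

**Lemma 5** *(Action memory).* The module of Section III-D satisfies

$$\langle|u|^2\rangle\le C\,\frac{\log(e+D/N)}{DN}.$$

*Proof.* See Appendix D. ∎

These lemmas give the main result.

**Theorem 1** *(Power–latency–context law).* We have $\Delta_{\rm genie}=\Theta(D^{-2})$. Uniformly over $N\ge0$ and $M\ge\max\{D,N\}$,

$$\Delta(M,N)=\Theta\Big(\frac1{D^2}+\frac{\delta^*}{D}\Big),\qquad\delta^*=\min\left\{\sqrt{\frac{\log(e+D^2/M)}{M}},\ \frac{\log(e+D/N)}{N}\right\},$$

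where the second entry is $+\infty$ if $N=0$. The upper bounds are attained with no dropouts.

*Proof.* The claim about $\Delta_{\rm genie}$ follows from part 1 of Lemma 2 and from Lemma 3 with $y_t=z_t$.

For the lower bound, part 1 of Lemma 2 suffices when $\delta^*<1/D$. Otherwise put $L=\log(e+\delta^*D)$, $x_1=\delta^*\sqrt M$ and $x_2=\delta^*N$. If $x_1\ge1$, then

$$x_1^2\le\log\big(e+(\delta^*D/x_1)^2\big)\le2L.$$

If $x_2\ge1$, then $x_2\le\log(e+\delta^*D/x_2)\le L$. Since $L\ge1$, we have $x_1^2+x_2\le3L$ in every case. Also $\delta^*\le1$, so part 2 of Lemma 2 applies with $\delta=\delta^*$.

For the upper bound, Lemmas 3 and 4 give the first entry of the minimum, using only $D^2$ arrivals if $M>D^2$. For $N\ge\sqrt D$, Lemmas 3 and 5 give the second entry, using only $D$ transitions if $N>D$. For $N<\sqrt D$, the second entry is at least $c\log D/\sqrt D$, which is at least a constant times the first. ∎

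*Remark 2.* The theorem concerns deployed policies, whose parameters no longer change. It is asymptotic, and we have not optimized the constants. It does not cover fast switching or a fixed positive dropout budget, such as the 10% used in the simulations of [1].

## V. Implications for Context-aware Scheduling

*1) Impact of the context length.* Setting $M=D+N$ gives the information pattern of [1].

| Context length | Optimal excess power |
|---|---|
| $0\le N\le\sqrt{D\log D}$ | $\Theta\big(D^{-3/2}\sqrt{\log D}\big)$ |
| $\sqrt{D\log D}\le N\le D$ | $\Theta\big(\log(e+D/N)/(DN)\big)$ |
| $N\ge D$ | $\Theta(D^{-2})$ |

Context can thus reduce the excess power by a factor of order $\sqrt{D\log D}$, and by no more. A context shorter than $\sqrt{D\log D}$ gains at most a constant factor.

Requiring the encoder to be permutation invariant does not change the table. Channel states are almost surely distinct and consecutive transitions share a state, so their order can be recovered.

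*2) Impact of the encoder's target.* Suppose the encoder multiplies a prior by the exact likelihoods $\mathbb P(s'\mid s,a,z)$ of $N$ transitions. These depend on $z$ only through the arrivals, so the resulting policy is a $(\max\{D,N\},0)$-policy. By Theorem 1, excess power $O(D^{-2})$ then requires $N=\Omega(D^2)$. An unrestricted encoder needs only $N=\Theta(D)$. Past actions do not affect the likelihood ratios, but they carry information about arrivals that have already left the window.

*3) Impact of the packet lengths in the state.* Lemma 2 with $M=1$, $N=0$ and $\delta=1$ shows that a policy seeing only the backlog and the channel pays $\Omega(1/D)$. Keeping the last $D$ packet lengths in the state already improves the exponent from $1$ to $3/2$.

## VI. Conclusion

This paper has determined, up to constant factors, the least excess power of a hard-latency downlink scheduler as a function of its latency budget and its context length. The buffer must both absorb fluctuations and remember the part of the traffic rate that the window cannot resolve. The competition between these two uses gives the order $D^{-3/2}\sqrt{\log D}$ without context. Reaching the order $D^{-2}$ of a fully informed scheduler takes order $D^2$ past arrivals, but only order $D$ past transitions.

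## Appendix A: Proof of Lemma 2

Let $v=\varepsilon D^{-2}$ for part 1 and $v=\varepsilon\delta/D$ for part 2, where $\varepsilon$ is a small constant. Suppose that $\Delta^\pi\le c_1v$ for a small constant $c_1$. We derive a contradiction. The constants $C$ below do not depend on $\varepsilon$, and the constants of Assumption 2 are chosen after $\varepsilon$.

**Step 1: Freezing the parameter.** Let $\mathcal F_t$ contain $z_t$ and everything before slot $t$, but not $H_t$. Define

$$e_t=\mathbb P\big(a_t\ne a^*(z_t,H_t)\text{ or }d_t\ne a_t\mid\mathcal F_t\big).$$

Suppose that $z_t\in\mathcal Z_0$ and that $a_t\ne a^*(z_t,H_t)$ with conditional probability $x$. By item 4 of Assumption 1, the loss is at least $x/(2C)$ with conditional probability at least $x/2$. So on $\{z_t\in\mathcal Z_0\}$,

$$e_t^2\le C\,\mathbb E[\ell_t\mid\mathcal F_t]+2\,\mathbb P(d_t\ne a_t\mid\mathcal F_t).$$

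Lemma 1 and Assumption 2 then give $\langle e^2\,\mathbb 1\{z\in\mathcal Z_0\}\rangle\le Cc_1v$.

Put $n_0=\lfloor c_2/v\rfloor$ for a small constant $c_2$. Let $n=n_0$ in part 1 and $n=n_0+M$ in part 2. The hypothesis of part 2 implies $M\le4D^2$, so $n\le E/2$.

Move the time origin to a uniformly chosen slot of a long horizon. Condition on the parameter lying in $\mathcal Z_0$ in that slot and on no redraw in the next $n$ slots. This event has probability at least $c$. For small $c_1$, we obtain a process with a fixed parameter $z$, uniform on $\mathcal Z_0$, such that

$$\mathbb E\,e_t^2\le v,\qquad0\le t\le n.\tag{2}$$

**Step 2: The backlog is spread out.** Define the *free system* on $\mathbb Z^K$ by $a_t=d_t=a^*(z,H_t)$.

In the actual system, given $\mathcal F_t$, the arrival $b_t$ is independent of $d_t$. The law of $d_t$ is within $e_t$ of its free law, whose atoms are at least $c$. The relative entropy between the actual and free laws of $(b_t,d_t)$ is at most their $\chi^2$-divergence, and hence at most $Ce_t^2$.

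Consider the law of $i$ consecutive pairs $(b_t,d_t)$, conditional on the past before them. The chain rule, convexity of relative entropy, Pinsker's inequality and (2) give

$$\mathbb E\,d_{\rm TV}(\text{actual law},\text{free law})\le C\sqrt{iv}.\tag{3}$$

A sum of $n_0$ arrival vectors has atoms of size at most $Cn_0^{-K/2}$, by the Berry–Esseen theorem in each coordinate. In the free system this sum is independent of the initial backlog and the departures, given $z$. For small $c_2$, any family of sets $S_z$ therefore satisfies

$$\mathbb P(q_{n_0}\in S_z)\le\tfrac14+Cv^{K/2}\,\mathbb E|S_z|.\tag{4}$$

Taking $S_z=\{0,\dots,BD\}^K$ gives $3/4\le C(vD^2)^{K/2}$. This proves part 1.

**Step 3: The window cannot separate nearby parameters.** Let $r(X)$ be the mean action at information state $X$. Extend the policy arbitrarily to unreachable states. The function $r$ does not depend on $z$, and $|r(X_n)-z|\le Ce_n$.

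The state $X_n$ is a function of $q_{n_0}$ and a record of the next $M$ slots. This record consists of $(b_t,d_t)$ for the first $M-N$ slots and $(b_t,H_t,a_t,d_t)$ for the last $N$. Let $\Lambda_{q,z}$ be the law of $r(X)$ after $M$ slots of the free system started at $q$.

Replacing $a_t$ and $d_t$ by $a^*(z,H_t)$ in the last $N$ slots changes the record with probability at most $N\sqrt v$. After this replacement, that part has the free law and is independent of the earlier past, given $z$. Apply (3) to the first $M-N$ slots and Chebyshev's inequality to $r(X_n)$. For every $\tau>0$, this gives

$$\mathbb E\,\Lambda_{q_{n_0},z}(|r-z|>\tau)\le\frac{Cv}{\tau^2}+C\rho,\qquad\rho=\sqrt v\,(\sqrt M+N).\tag{5}$$

With $L=\log(e+\delta D)$, the hypothesis yields

$$\rho\le5L\sqrt{\varepsilon/(\delta D)}\le C\sqrt\varepsilon\,e^{-L/4}.\tag{6}$$

Next let $z,z'\in\mathcal Z_0$ be at a small distance $x$. Items 3 and 4 of Assumption 1 give $\mathbb P(a^*(z,H)\ne a^*(z',H))\le Cx$. The two free laws of $(b,d)$ thus have atoms that are bounded below and differ by $O(x)$, so their Hellinger affinity is at least $1-Cx^2$. The two free laws of $(b,H,a,d)$ have affinity at least $1-Cx$.

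Affinities multiply over independent slots, and $1-d_{\rm TV}$ is at least half the squared affinity [15, Sec. 2.4]. Hence

$$1-d_{\rm TV}(\Lambda_{q,z},\Lambda_{q,z'})\ge\tfrac12e^{-C(Mx^2+Nx)}.\tag{7}$$

Choose $c_3$ small and put $\omega=c_3/(\sqrt M+N)$. The right side of (7) is at least $1/3$ for $x\le\omega$, and at least $\frac12e^{-L/8}$ for $x\le c_3\delta$.

**Step 4: The backlog must separate them.** Let $S_z$ be the set of $q\in\{0,\dots,BD\}^K$ for which

$$\Lambda_{q,z}(|r-z|>\omega/2)\le\sqrt\rho\quad\text{and}\quad\Lambda_{q,z}(|r-z|>C_1\sqrt v)\le1/8 .$$

By (5) and Markov's inequality, $q_{n_0}\notin S_z$ has probability at most $C\sqrt\rho+C/C_1^2$. This is at most $1/2$ for large $C_1$ and small $\varepsilon$.

Suppose that $q\in S_z\cap S_{z'}$ and $|z-z'|\le c_3\delta$. If $|z-z'|>\omega$, the balls of radius $\omega/2$ around $z$ and $z'$ are disjoint. The left side of (7) is then at most $2\sqrt\rho$, which is below $\frac12e^{-L/8}$ by (6). So $|z-z'|\le\omega$.

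If moreover $|z-z'|>2C_1\sqrt v$, the same argument bounds the left side of (7) by $1/4<1/3$. So $|z-z'|\le2C_1\sqrt v$.

Cover $\mathcal Z_0$ by $C\delta^{-K}$ sets of diameter $c_3\delta$. Within each of them, $\{z:q\in S_z\}$ has volume at most $Cv^{K/2}$. Summing over $q$ gives $\mathbb E|S_z|\le C(D\sqrt v/\delta)^K$. Now (4) gives

$$\tfrac14\le C(Dv/\delta)^K=C\varepsilon^K,$$

which is false for small $\varepsilon$. ∎

## Appendix B: Proof of Lemma 3

A deadline slot requires the last $D-1$ arrivals of some user to total at most $Q$. By Hoeffding's inequality, it has probability at most $Ce^{-cD}$.

Fix a user, drop its index, and put $\bar r_t=\mathbb E[a_t\mid\mathcal F_t,\phi_t]$. The definition of $h$ gives $|h|\le2B$ everywhere and $|h|\ge3B/2$ at an edge. It also gives

$$\frac{\beta}{\beta+\min\{q,Q-q\}}\le \frac{|h(q)|}{2B}+\frac{4\beta}{Q}.$$

Differentiating $h$, we obtain

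$$\sup_{|q'-q|\le B}h'(q')\le C\big(h(q)^2/\beta+\beta/D^2\big),\tag{8}$$

where $C$ does not depend on $\beta$.

Let $V(q)=\int_{Q/2}^qh$. Outside deadline slots, the conditional drift of $V(q_t)$ is at most $(z_t-\bar r_t)h(q_t)$ plus a constant times the right side of (8). There are two cases.

- At an interior queue, $\bar r_t-z_t$ equals $u_t+h(q_t)$ times a factor in $[c,1]$. This holds because $\sigma(z_t)=z_t$ and the slopes of $\sigma$ lie in $[c,1]$. So $(z_t-\bar r_t)h\le-ch^2+u_t^2$.
- At an edge, $(z_t-\bar r_t)h\le-2\vartheta|h|\le-ch^2$.

Choose $\beta$ large enough to absorb the term $Ch^2/\beta$. Since $V$ is bounded and has bounded increments, averaging the drift gives

$$\langle h(q)^2\rangle\le C(\langle u^2\rangle+D^{-2}),\qquad\text{and hence}\qquad\langle(\bar r-z)^2\rangle\le C(\langle u^2\rangle+D^{-2}).\tag{9}$$

Now return to vectors and put $r=\sigma(y_t+h(q_t))$. Optimality of $a^*(r,H)$ gives $P(r)-P(z_t)\le\lambda(r)\cdot(r-z_t)$. If Steps 2 and 3 are inactive, the conditional mean loss is therefore

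$$P(r)-P(z_t)-\lambda(z_t)\cdot(r-z_t)\le(\lambda(r)-\lambda(z_t))\cdot(r-z_t)\le C|u_t+h(q_t)|^2.$$

Otherwise the conditional mean loss is at most $C$, and either $|h(q_t)|\ge B$ or the slot is a deadline slot. Lemma 1 and (9) complete the proof. ∎

## Appendix C: Proof of Lemma 4

Fix a user and a large time $t$. We have $\mathbb E(\hat z_t-z_t)^4\le C(M^{-2}+M/E)\le CM^{-2}$. This settles the case $R<R_0$.

For $R\ge R_0$, we choose the constants in the order $A_1,A_2,A,R_0$, where $A_2$ is introduced below. Both $\delta/\kappa$ and $\delta m/Q$ are $O(A\sqrt{\log R/R})$. We may therefore assume that

$$\delta\le\kappa\le\vartheta/2,\qquad B+\delta m/25\le Q/500 .$$

Let $x_t\in[-\delta/2,\delta/2)$ represent $\gamma q_t-z_t$ modulo $\delta$. Call slot $t$ *locked* if $u_t=\bar r_t-z_t=x_t$. We first show that a slot is locked with probability at least $1-CR^{-2}$.

**Step 1: A good event.** Put $J=\lceil R^{A_2}\rceil$, and split the $Jm$ slots before $t$ into $J$ blocks of length $m$. Consider three conditions.

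- (a) No redraw or deadline slot occurs in these slots or in slot $t$.
- (b) The latest marker $s\le t$ satisfies $t-(J-2)m\le s\le t-m$.
- (c) Within each block, all partial sums of $b-z$ and of $a-\bar r$ have absolute value at most $\delta m/200$.

Since $R\le D$, the length $Jm$ is polynomial in $D$. By Assumption 2, condition (a) fails with probability at most $R^{-2}$.

For (b), suppose that there is no redraw. A marker in $(t-m,t]$ forces some centered partial sum of the last $3m$ arrivals to reach $\sqrt{jm}/4$ in absolute value. By the maximal Hoeffding inequality, this has probability at most $2e^{-cj}\le R^{-2}$ for large $A_1$.

Conversely, $m(\hat z_s-\hat z_{s-m})$ is a sum of $m$ i.i.d. bounded symmetric variables of variance at least $c$. Split them into $j$ nearly equal groups. Since $m/j\to\infty$, the Berry–Esseen theorem shows that each group sum exceeds $\sqrt{m/j}$ with probability at least $c$. So a given slot is a marker with probability at least $c^j\ge R^{-CA_1}$. The slots $t,t-2m,t-4m,\dots$ give $\lfloor J/2\rfloor$ independent trials. For large $A_2$, they all fail with probability at most $R^{-2}$.

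By the maximal Azuma inequality, (c) fails with probability at most $4Je^{-c\delta^2m}\le R^{-2}$ for large $A$.

**Step 2: The good event implies locking.** Assume (a)–(c). An interval of $i$ slots meets at most $i/m+2$ blocks. Hence every estimate from slot $s$ to slot $t$ is within $\delta/32$ of $z$. Also, the change of $q$ over $i$ slots differs from $\sum(z-\bar r)$ by at most $\delta(i+2m)/50$. This gives the following fact and its mirror image:

> (∗) Suppose that $q$ starts at or below a level, and that $\bar r\ge z+\delta/8$ whenever $q$ is above that level. Then $q$ never exceeds the level by more than $Q/500$.

Indeed, the first step of an excursion overshoots by at most $B$. The next $i$ steps add at most $-i\delta/8+\delta(i+2m)/50\le\delta m/25$.

Slots $s,\dots,s+m-1$ are in reset mode with a common target $q^*$. The barrier and the edge rule only push toward $q^*$, so the drift toward it is at least $\kappa-\delta/32$. Since

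$$m(\kappa-\delta/32)-3\delta m/50\ge m\kappa/2>Q,$$

the backlog reaches or crosses $q^*$. By (∗), $|q_{s+m}-q^*|\le Q/500$.

Put $q^\circ=q^*+(z-\hat z_s)/\gamma$. Then $\gamma q^\circ\equiv z\pmod\delta$ and $|q^\circ-q^*|\le Q/256$. In particular, $|q_{s+m}-q^\circ|<Q/64$.

Slots $s+m,\dots,t$ are in normal mode. As long as $|q-q^\circ|\le Q/32$, the barrier vanishes. Moreover, the point $z+\gamma(q-q^\circ)$ of $\gamma q+\delta\mathbb Z$ is within $\delta/4+\delta/32<\delta/2$ of $\hat z$. Therefore

$$\bar r=y=z+\gamma(q-q^\circ).$$

Beyond distance $Q/64$ from $q^\circ$, the restoring drift is at least $\delta/8$. By (∗) and induction on time, $|q-q^\circ|\le Q/64+Q/500<Q/32$ through slot $t$. So slot $t$ is locked.

**Step 3: The mean squared error.** Unless a redraw occurs, $|x_{t+1}|\le|x_t+\gamma(b_t-a_t)|$. Thus

$$\mathbb E[x_{t+1}^2-x_t^2]\le2\gamma\,\mathbb E[x_t(z_t-\bar r_t)]+\gamma^2B^2+\delta^2/E .$$

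In a locked slot, $x_t(z_t-\bar r_t)=-u_t^2$. In the other slots we use $|x_t|\le\delta/2$, the Cauchy–Schwarz inequality and (9). With $U=\langle u^2\rangle$, this gives

$$\langle u^2\mathbb 1_{\rm locked}\rangle\le C(\gamma+D^{-2})+C\frac\delta R\sqrt{U+D^{-2}} .$$

In every slot $|u_t|\le|\hat z_t-z_t|+\kappa$. The fourth-moment bound and the Cauchy–Schwarz inequality give

$$\langle u^2\mathbb 1_{\rm unlocked}\rangle\le\frac{C}{MR}+\frac{C\kappa^2}{R^2}\le CD^{-2}.$$

Finally, $\delta/R\le C/D$. Adding the two bounds and solving for $U$ yields $U\le C(\gamma+D^{-2})$, as required. ∎

## Appendix D: Proof of Lemma 5

**Step 1: Rival labels are refuted.** Let $\mathcal G_t$ contain everything up to $a_{t-1}$, but not $b_{t-1}$. Both $\theta_t$ and $w_t$ are $\mathcal G_t$-measurable. We claim that every label $\theta\ne\theta_t$ satisfies

$$\mathbb P(\text{slot $t$ refutes $\theta$ or is a deadline slot}\mid\mathcal G_t)\ge c_4\big(\|\theta-\theta_t\|_\infty+w_t\big).\tag{10}$$

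Each backlog lies in $[0,Q-B]$ after service, so an arrival of $0$ or of $B$ makes it interior. Thus all queues are interior at time $t$ with conditional probability at least $c$. Assume that they are, and let $k$ attain the norm in (10).

Compare the $k$th mean of the scheduler's output of Steps 1–2 with that of the action prescribed by $\theta$. Since the slopes of $\sigma$ are at least $c$, we have two estimates.

- If $\chi_t(\theta)=\chi_t(\theta_t)=1$, the means differ by at least $c\|\theta-\theta_t\|_\infty$.
- If $\chi_t(\theta)=1$, $\chi_t(\theta_t)=0$ and $\xi_t=\mathrm{sgn}(\theta_{t,k}-\theta_k)$, they differ by at least $cw_t$.

These cases have probabilities $1/4$ and $1/8$. Two actions whose $k$th means differ by $x$ disagree with probability at least $x/B$. This proves (10).

Let $W(i)=\sum_{l<i}w(l)$, and choose $\Gamma$ with $c_4\Gamma\ge2K+16$. Summing the harmonic series gives

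$$e^{-c_4W(i)}\le C\Big(\frac{N+1-i}{N}\Big)^{2K+16},\qquad N/2\le i\le N.\tag{11}$$

**Step 2: The label is remembered.** If $G_t=N$, then two tracks are distinct and unrefuted throughout the last $N$ slots. After $i$ of those slots both have age at least $i$, so the perturbation size is at least $w(i)$. In each slot, at least one of the two differs from the current label.

We have $|\mathcal L|\le CN^K$ and $N\ge\sqrt D$. Applying (10) slot by slot and taking a union bound over the two starting labels gives

$$\mathbb P(G_t=N)\le|\mathcal L|^2e^{-c_4W(N)}+CNe^{-cD}\le CD^{-8}.$$

Say that a *slip* occurs in slot $t$ if $\theta_{t+1}\ne\Pi_t(\theta_t)$. The current label can be refuted only in a deadline slot. Outside such slots, the largest age therefore grows by one per slot until it reaches $N$. After $N$ consecutive slots that are not deadline slots, $\Pi_t(\theta_t)$ has age $N$, and a slip forces $G_{t+1}=N$. So for $t\ge N$, a slip has probability at most $CD^{-8}$.

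**Step 3: Refreshing is cheap.** Let $\mathcal Q_t$ be the event that the last $N$ slots contain no tick, slip or deadline slot. For $t\ge2N$, its complement has probability at most $CD^{-2}$.

On $\mathcal Q_t$, the current label is constant and unrefuted over those slots. If also $G_t\ge i$, some other label has survived the last $i$ slots. At most $Cl^{K-1}$ labels lie at sup-distance $l\delta$ from $\theta_{t-i}$, and $N\delta\ge1$. For $i\ge N/2$, (10) and (11) give

$$\mathbb P(G_t\ge i,\ \mathcal Q_t)\le\sum_{l\ge1}Cl^{K-1}e^{-c_4il\delta-c_4W(i)}\le Ce^{-c_4N\delta/2}\Big(\frac{N+1-i}{N}\Big)^3 .$$

Split the values of $N+1-G_t$ into dyadic ranges $[n,2n)$. For large $A'$,

$$\mathbb E\,w_t^2\le CD^{-2}+Ce^{-c_4N\delta/2}\sum_{n=1,2,4,\dots\le N}\frac1{n^2}\Big(\frac nN\Big)^3\le CD^{-2}+\frac{C}{N^2}\Big(\frac ND\Big)^2\le CD^{-2}.\tag{12}$$

**Step 4: The remembered label is accurate.** Fix a user and put

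$$x_t=\theta_t-z_t+g(q_t),\qquad Y_t=(|\theta_t-z_t|-\delta)_+ .$$

Wherever $h\ne0$, the term $\gamma(q-Q/2)$ has the sign of $h$ and magnitude at least $2\delta$. Hence

$$|h(q_t)|\le|x_t|+Y_t.\tag{13}$$

Consider $V_t=\int_{Q/2}^{q_t}(\theta_t-z_t+g(q))\,dq$, which satisfies $|V_t|\le CD$. Ticks, slips, redraws and deadline slots have total probability $O(D^{-3})$, so they contribute $O(D^{-2})$ to its mean drift.

The first-order part of the remaining drift is $(z_t-\bar r_t)x_t$. At an interior queue it is at most $-cx_t^2+w_t^2$, as in Appendix B. At an edge, $|h|\ge3B/2>|\theta_t-z_t|$, so $x_t$ has the sign of $h$. Since $|x_t|\le4B$, the first-order part is then at most $-cx_t^2$.

Bound the second-order part by (8) and (13), and use (12). Averaging gives

$$\langle x^2\rangle\le C(\gamma+D^{-2})+\frac{C_2}{\beta}\big(\langle x^2\rangle+\langle Y^2\rangle\big),\tag{14}$$

where $C_2$ does not depend on $\beta$.

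At a tick with no slip or redraw, the new label is the grid point nearest to $z_t+x_t$. Thus $Y_{t+1}\le|x_t|$. Ticks are independent of $\mathcal F_t$, so

$$\mathbb E\,Y_{t+1}^2\le(1-D^{-3})\,\mathbb E\,Y_t^2+D^{-3}\,\mathbb E\,x_t^2+CD^{-8}.$$

It follows that $\langle Y^2\rangle\le\langle x^2\rangle+CD^{-5}$. For $\beta\ge4C_2$, inequality (14) now bounds both averages by $C(\gamma+D^{-2})$.

Finally, $|u_t|\le|x_t|+|h(q_t)|+w_t$. By (12) and (13), $\langle u^2\rangle\le C(\gamma+D^{-2})$. Since $N\le D$, this is the claimed bound. ∎

## Appendix E: The Zero-Forcing Downlink Satisfies Assumption 1

Let $H$ have more than $K$ columns and independent rows $H_k$, each with i.i.d. circularly symmetric complex Gaussian entries.

*Item 2.* The diagonal entry in (1) is the inverse squared distance from $H_k$ to the span of the other served rows. It is therefore at least $\|H_k\|^{-2}$ and is nondecreasing in $S$. It is integrable, because the squared distance has a gamma law of shape at least $2$. The power is invariant under a common phase rotation, so we may take $\phi=\arg H_{11}$.

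*Item 3.* For $a\ne a'$, the difference $p(a,H)-p(a',H)$ is real-analytic on the connected set of full-rank matrices and homogeneous of degree $-2$. It is not identically zero, as orthogonal rows show. Its level sets are therefore null, and ties have probability zero. Hence the convex function

$$\Phi(\lambda)=\mathbb E\max_{a\in\mathcal A}\{\lambda\cdot a-p(a,H)\}$$

is continuously differentiable, and its gradient is the mean of the maximizer.

For $r\in(0,B)^K$, the function $\Phi(\lambda)-\lambda\cdot r$ is coercive, locally uniformly in $r$. A minimizer $\lambda(r)$ satisfies $\nabla\Phi(\lambda(r))=r$. A user with $\lambda_k\le0$ is never served. So as $r$ ranges over a compact set, the minimizers stay in a box $[\lambda_-,\lambda_+]^K$ with $\lambda_->0$.

Fix $k$, and consider the event that $\psi(1)\|H_l\|^{-2}>B\lambda_+$ for all $l\ne k$. It has positive probability and is independent of $H_k$. On this event only user $k$ can be served, and the maximum equals

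$$\sum_{i=1}^B\Big(\lambda_k-\frac{\psi(i)-\psi(i-1)}{\|H_k\|^2}\Big)_+ .$$

The mean of this expression has second derivative at least $c$ on $[\lambda_-,\lambda_+]$. Thus $\Phi-c\lambda_k^2$ is convex on the box for each $k$. Averaging over $k$ shows that $\Phi$ is strongly convex there. Consequently $\lambda(r)$ is unique and locally Lipschitz.

*Item 4.* Choose $\lambda^\circ$ in the nonempty open set $(\nabla\Phi)^{-1}(\mathrm{int}\,\mathcal Z)$ such that $\lambda^\circ\cdot(a-a')\ne0$ for all $a\ne a'$. Let $\mathcal Z_0$ be a small box around $\nabla\Phi(\lambda^\circ)$.

Since $\psi$ is strictly convex, each $a$ is the unique maximizer at $\lambda^\circ$ for some channel with orthogonal rows. It remains so for nearby channels and prices. This gives $\mathbb P(a^*(z,H)=a)\ge c$ on $\mathcal Z_0$.

Normalize the row variances and split the Gaussian matrix into its radius and direction. By homogeneity, $p(a,H)-p(a',H)=Fe^{T}$, where $T$ has a bounded density and is independent of $F$. On $\mathcal Z_0$ we have $|\lambda(z)\cdot(a-a')|\ge c$. So $Fe^T$ lies within $x$ of $\lambda(z)\cdot(a-a')$ with probability at most $Cx$. A union bound over pairs of actions completes the verification. ∎
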